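# Boosting With Local Stopping: Minimax Rates and Exact Constants

Claude

*Autonomous unpublished manuscript*

We study $L_2$Boost with a fixed smoothing spline learner of order $r$ when the number of iterations may depend on the point at which the fit is read. With a common stopping time, the minimax rate can fail on every Sobolev class of integer order above $r$. Local stopping restores it up to order $2r$, and for all orders once the observations are weighted by their spacing. No boundary condition, source condition, or smoothness of the design density is needed. One data-driven rule attains these rates without logarithmic factors, also on Besov classes of spatially inhomogeneous functions. Local linear combinations of the same iterates attain Pinsker's exact minimax constant simultaneously on the Sobolev balls of all integer orders and radii. The proofs rest on an equivalent kernel for boosting that is valid uniformly over the iterations.

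KEY WORDS: Besov class; Boundary bias; Early stopping; Equivalent kernel; Pinsker constant; Smoothing spline.

## 1. INTRODUCTION

Bühlmann and Yu (2003, thm. 3) stated that $L_2$Boost with a fixed smoothing spline of order $r$, stopped at a suitable iteration, attains the minimax rate $n^{-2\nu/(2\nu+1)}$ on the Sobolev class of any order $\nu\ge r$. A large literature on early stopping followed. It covers general kernels and inverse problems (Yao, Rosasco, and Caponnetto 2007; Blanchard and Mücke 2018), boosted kernel ridge regression (Lin, Lei, and Zhou 2019), and data-driven stopping (Raskutti, Wainwright, and Yu 2014; Celisse and Wahl 2021).

These later results measure smoothness by a *source condition*, that is, by the decay of coefficients in the eigenbasis of the learner. The proof of Bühlmann and Yu also uses such a condition, taking it to follow from Sobolev smoothness. For $\nu>r$ it does not follow. The eigenvectors obey natural boundary conditions, which cause the bias studied by Rice and Rosenblatt (1983), and they inherit any roughness of the design. The theorem as stated fails already for $f(x)=x^r$; see Proposition 2. In noiseless approximation with Sobolev kernels, Wenzel (2026) has similarly shown that fast rates force a source condition.

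We show that the boosting path nevertheless yields considerably more than the original theorem asserted, provided that different iterations are used at different locations. There are three main results:

1. An explicit choice of local stopping times gives the minimax rate on full Sobolev balls. For the original unweighted learner on irregular designs, this holds up to order $2r$, and no deterministic choice goes further. For equispaced designs, or with spacing weights, it holds for every order.
2. One data-driven rule attains these rates, and also those of Besov classes $B^s_{p,q}$ with $p\ge1$ and $s>1/p$, without logarithmic loss. This includes $p<2$, where all linear estimators are suboptimal.
3. A data-driven combination of iterates retains these rates and is asymptotically minimax on the Sobolev balls, including the constant.

To our knowledge, these conclusions are new for boosting with a learner of finite order. The rates and the constant are classical, and estimators designed for the purpose attain them (Pinsker 1980; Efromovich and Pinsker 1984; Nussbaum 1985; Speckman 1985; Donoho and Johnstone 1998).

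Several ideas are borrowed. Oehlert (1992) reduced the boundary bias of splines by smoothing less near the endpoints. Lepski, Mammen, and Spokoiny (1997) obtained spatial adaptation through variable bandwidths. Ibragimov and Gusev (2021) proposed regionwise stopping of gradient boosting and tested it empirically. Our weights resemble those of Gasser and Müller (1979). The selection rule and its analysis follow dyadic CART (Donoho 1997) and the partitioning argument of Birman and Solomjak (1967). The aggregation step is that of Bellec (2018).

Section 2 defines the procedure. Section 3 gives results 1 and 2, and Section 4 gives result 3. Section 5 treats classification, and Section 6 concludes. All proofs are collected in the Appendix.

## 2. $L_2$ BOOSTING WITH A STOPPING PROFILE

Let
$$Y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\dots<x_n\le1,$$
where the errors are independent and centered, with variances at most $\sigma^2$. We write $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$ and $\mathrm{MSE}(\hat F)=\mathbb E\|\hat F-f\|_n^2$.

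Fix an integer $r\ge1$, a number $\lambda_0>0$, and positive weights $w_i$ summing to 1. The learner $\mathcal S$ maps $U\in\mathbb R^n$ to the values of the minimizer of
$$\sum_i w_i\{U_i-g(x_i)\}^2+\lambda_0\int_0^1 (g^{(r)})^2 .$$
Equal weights give the learner of Bühlmann and Yu. Counting the initial fit as iteration 1, repeated fitting of residuals yields
$$\hat F_m=\mathcal B_mY,\qquad \mathcal B_m=I-(I-\mathcal S)^m .$$
A *stopping profile* is a function $m(\cdot)$ with positive integer values, and its estimate is $x\mapsto\hat F_{m(x)}(x)$. The boosting iterations themselves are unchanged.

Put $\mu=\sum_iw_i\delta_{x_i}$ and $\Delta=B(\log n)^2/n$ for a constant $B\ge 1$. We use the following conditions, for all large $n$:

(D1) $1/B\le nw_i\le B$, and $|I|/B\le\mu(I)\le B|I|$ for all intervals $I\subset[0,1]$ of length $|I|\ge\Delta$.

(D2) $|\mu[0,x]-x|\le\Delta$ for all $x\in[0,1]$.

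(D3) $\max_i|nw_i\varphi(x_i)-1|\to0$ for a continuous density $\varphi>0$ on $[0,1]$.

Equal weights on an equispaced design satisfy all three. For other designs, cut $[0,1]$ into $\lceil n/\log^2n\rceil$ equal bins. The *spacing weight* of a point is the length of its bin divided by the number of design points in that bin.

Assumption (A) of Bühlmann and Yu bounds the ratio of the fill distance to the smallest spacing, so that all spacings have order $1/n$. Under (A), equal weights satisfy (D1), and spacing weights satisfy (D1) and (D2). The same holds almost surely for iid designs whose density is bounded away from 0 and $\infty$. Indeed, by Chernoff's bound and the Borel–Cantelli lemma, all bin counts are then $1+o(1)$ times their means. If the density is continuous, spacing weights also satisfy (D3).

## 3. LOCAL STOPPING IN REGRESSION

### 3.1 Theory

Define
$$h_m=(\lambda_0/m)^{1/(2r)},\qquad d(x)=\min(x,1-x),\qquad \psi(u)=\exp(-c|u|^{1/2}).$$
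Let $K_m$ be the function on $\mathbb R$ with Fourier transform $1-u_m$, where
$$u_m(\omega)=\Big(\frac{m\omega^{2r}}{1+m\omega^{2r}}\Big)^m .$$

**Proposition 1 (Equivalent Kernel).** Assume (D1). There are positive constants $C_0,C,c$, depending only on $r,\lambda_0,B$, with the following property. If $h=h_m\ge C_0\Delta$, then $(\mathcal B_m)_{ij}=w_jb_m(x_i,x_j)$ for a function $b_m$ on $[0,1]^2$ satisfying
$$|b_m(x,y)|\le \frac Ch\,\psi\Big(\frac{x-y}h\Big),\qquad \int_0^1|\partial_yb_m(x,y)|\,dy\le \frac Ch. \tag{1}$$
Moreover, $|K_m|+|K_m'|\le C\psi$ almost everywhere, and under (D2),
$$\Big|b_m(x,y)-\frac1hK_m\Big(\frac{x-y}h\Big)\Big|\le \frac Ch\,\psi\Big(\frac{x-y}h\Big)\Big\{\frac\Delta h+\psi\Big(\frac{d(x)}h\Big)\Big\}. \tag{2}$$

Equivalent kernels for a single spline fit go back to Silverman (1984) and Nychka (1995). Bias reduction by boosting a kernel smoother was studied by Di Marzio and Taylor (2008). The important feature here is uniformity in $m$. The kernel $K_m$ has order $2rm$, its envelope stays fixed, and the boundary effect decays on the scale $h_m$. This suggests stopping later near the endpoints.

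For an integer $\nu\ge1$, let
$$\mathcal W^\nu(M)=\{f\in W_2^\nu[0,1]:\ \|f\|_2\le M,\ \|f^{(\nu)}\|_2\le M\}.$$

**Theorem 1 (An Explicit Profile).** Assume (D1), and also (D2) if $\nu>2r$. Let $m(x)=\lceil t(x)^{-2r}\rceil$, where $t(x)=n^{-1/(2\nu+1)}$ if $\nu\le r$, and otherwise
$$t(x)=\operatorname{median}\big\{n^{-1/(2r+1)},\ d(x)/\log^3n,\ n^{-1/(2\nu+1)}\big\}.$$
Then $\sup_{f\in\mathcal W^\nu(M)}\mathrm{MSE}(\hat F_{m(\cdot)})=O(n^{-2\nu/(2\nu+1)})$.

For $\nu\ge r$, this profile uses at most $\lceil n^{2r/(2r+1)}\rceil$ iterations, the order that the original theorem prescribes for $\nu=r$. The next proposition shows that neither the dependence on $x$ nor (D2) can be dropped.

**Proposition 2.** Take equal weights and $\operatorname{var}(\varepsilon_i)=\sigma^2>0$. The following hold for some $c>0$ and all large $n$.

a. For $x_i=(i-1/2)/n$ and $f(x)=x^r$,
$$\inf_m\mathrm{MSE}(\hat F_m)\ge cn^{-(2r+1)/(2r+2)}.$$

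b. Fix $\nu$ and $M>0$. There are designs satisfying (A) on which every deterministic profile has
$$\sup_{f\in\mathcal W^\nu(M)}\mathrm{MSE}(\hat F_{m(\cdot)})\ge cn^{-4r/(4r+1)}.$$

Part a is the classical boundary bias of splines, which persists under boosting. We include its proof because it contradicts the original theorem for every integer $\nu>r$. Part b shows that the threshold $2r$ in Theorem 1 is exact.

### 3.2 Estimating the Stopping Profile

Let $J$ be the largest integer with $2^J\le n/\log^5n$, and fix a penalty $\kappa>0$.

*Local stopping algorithm*

Step 1 (boosting). Compute $\hat F_m$ for $m=4^{rj}$, $j=0,\dots,J$.

Step 2 (pasting). For a partition $\Pi$ of $[0,1]$ into $|\Pi|$ dyadic intervals of length at least $2^{-J}$, let $\hat F_\Pi$ agree on each cell $I$ with iterate number $|I|^{-2r}$.

Step 3 (pruning). Choose $\hat\Pi$ to minimize $\sum_i\{Y_i-\hat F_\Pi(x_i)\}^2+\kappa|\Pi|$.

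One diagonalization of $\mathcal S$ gives all iterates in step 1. The criterion in step 3 is additive over cells, so bottom-up pruning minimizes it in $O(n\log n)$ further operations.

To describe inhomogeneous smoothness, put
$$E_\nu(x,t)=\inf_{\deg q<\nu}\ \sup\{|f(y)-q(y)|:\ y\in[0,1],\ |y-x|<t\},$$
where $q$ is a polynomial. For $1\le p\le\infty$, $s>0$, and $1/p\le s\le\nu$, let $\mathcal F=\mathcal F(s,p,\nu,M)$ consist of the functions with
$$\sup|f|\le M,\qquad \|E_\nu(\cdot,t)\|_{L^p[0,1]}\le Mt^s\quad\text{for all }t>0 .$$
Such a class contains any given bounded subset of $B^s_{p,q}$ when $1/p<s<\nu$, and of $W^\nu_p$ when $s=\nu$. The case $s=\nu$, $p=1$ also covers functions whose $(\nu-1)$th derivative has bounded variation.

**Theorem 2 (Adaptive Optimality).** Assume (D1) and $\mathbb E\exp(\varepsilon_i^2/\tau^2)\le2$. There is $\kappa_0=\kappa_0(r,\lambda_0,B)$ such that, for fixed $\kappa\ge\kappa_0\tau^2$, all large $n$, and every $f$,
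$$\mathrm{MSE}(\hat F_{\hat\Pi})\le\min_\Pi\big\{3\,\mathrm{MSE}(\hat F_\Pi)+12\kappa|\Pi|/n\big\}. \tag{3}$$
If $\nu\le2r$, or if (D2) holds and $\nu$ is arbitrary, then
$$\sup_{f\in\mathcal F(s,p,\nu,M)}\mathrm{MSE}(\hat F_{\hat\Pi})=O(n^{-2s/(2s+1)}). \tag{4}$$

The rule does not use $s,p,\nu$, or $M$. The rate in (4) is the minimax rate for Gaussian errors. For $p<2$, linear estimators lose a power of $n$ (Donoho and Johnstone 1998), and hence so does boosting any linear learner for a deterministic number of steps.

## 4. EXTRAPOLATING THE BOOSTING PATH

A late iterate has a transfer function close to $1-\exp(-\omega^{-2r})$, whereas Pinsker's is $(1-|\omega|^\nu)_+$. We close this gap with signed combinations of iterates.

A *scheme* is a list $P_1,\dots,P_a$ of polynomials $P_k(u)=\sum_{l\ge1}c_{kl}u^l$ with rational coefficients, each mapping $[0,1]$ into itself with $P_k(1)=1$. We admit the schemes whose length, degrees, numerators, and denominators are at most $\log n$ in absolute value.

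A scheme and a level $j\in\{0,\dots,J\}$ define an *extrapolated estimate* as follows. Cut $[0,1]$ into equal blocks $I_1,\dots,I_a$, and let $d_a(x)$ be the distance to the nearest block endpoint. The *core* of $I_k$ consists of its points with $d_a(x)\ge2^{-j}\log^3n$. On this core, use
$$\sum_lc_{kl}\hat F_{lm}(x),\qquad m=4^{rj}.$$
Outside the cores, use iterate number $\lceil t(x)^{-2r}\rceil$, where $t(x)=\max\{2^{-J},d_a(x)/\log^4n\}$.

Let $\{A_\theta Y\}$ comprise these estimates and all the $\hat F_\Pi$. Spread prior mass $1/2$ uniformly over the former, and mass $1/2$ over the latter in proportion to $e^{-2|\Pi|}$. Denote the prior masses by $e^{-\ell_\theta}$, and put
$$\Phi=\max\big\{1,\ \tfrac12\max_{\theta,\theta'}\|A_\theta-A_{\theta'}\|_{\rm op}\big\}.$$
For a probability vector $v$, write $A_v=\sum_\theta v_\theta A_\theta$. Define $\tilde F=A_{\hat v}Y$, where $\hat v$ minimizes
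$$|Y-A_vY|^2+\sum_\theta v_\theta\big\{2\sigma^2\operatorname{tr}A_\theta+\tfrac12|A_\theta Y-A_vY|^2+30\Phi^2\sigma^2\ell_\theta\big\}$$
and $|\cdot|$ is the Euclidean norm. For iid $\mathcal N(0,\sigma^2)$ errors, any finite family of deterministic matrices, and any prior, Bellec (2018, thm. 5.1) gives
$$\mathrm{MSE}(\tilde F)\le\min_\theta\big\{\mathrm{MSE}(A_\theta Y)+60\Phi^2\sigma^2\ell_\theta/n\big\}. \tag{5}$$

**Theorem 3 (Exact Adaptation).** Assume (D1)–(D3) and iid $\mathcal N(0,\sigma^2)$ errors with known $\sigma>0$. Then $\tilde F$ satisfies (4) on every class $\mathcal F$. Moreover, for every integer $\nu\ge1$ and every $M>0$,
$$\sup_{f\in\mathcal W^\nu(M)}\mathrm{MSE}(\tilde F)\ \sim\ \inf_{\hat F}\sup_{f\in\mathcal W^\nu(M)}\mathrm{MSE}(\hat F)\ \sim\ R_n ,$$
where the infimum is over all estimators and
$$R_n=\{(2\nu+1)M^2\}^{\frac1{2\nu+1}}\Big\{\frac{\nu\sigma^2\Lambda}{\pi(\nu+1)n}\Big\}^{\frac{2\nu}{2\nu+1}},\qquad \Lambda=\int_0^1\varphi^{1/(2\nu)} .$$

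Neither $r$ nor $\lambda_0$ appears in $R_n$. Thus the path of one cubic spline, with an arbitrary fixed smoothing parameter, suffices for exact adaptation to all orders.

## 5. LOCAL STOPPING IN CLASSIFICATION

Let the $Y_i\in\{-1,1\}$ be independent, with $f(x_i)=\mathbb EY_i$. Theorem 2 allows unequal variances and applies with $\tau=3$. Averaged over the design, the excess misclassification risk of $\operatorname{sign}\hat F$ is
$$n^{-1}\sum_i|f(x_i)|\,\mathbb P[\operatorname{sign}\hat F(x_i)\ne\operatorname{sign}f(x_i)]\le\mathrm{MSE}(\hat F)^{1/2}.$$
This gives the following counterpart of corollary 2 of Bühlmann and Yu.

**Corollary 1.** Under the conditions for (4), the excess risk of $\operatorname{sign}\hat F_{\hat\Pi}$ is $O(n^{-s/(2s+1)})$, uniformly over $f\in\mathcal F$ with $|f|\le1$.

## 6. DISCUSSION AND CONCLUDING REMARKS

Three conclusions emerge:

1. The boundary and the irregularity of the design are separate obstacles to higher-order adaptation. Local stopping removes the first, and spacing weights remove the second.
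2. With both devices, the order of the learner does not limit the smoothness to which boosting adapts, even when that smoothness varies in space.
3. Combining iterates also removes the loss in the constant.

The results concern one predictor and the loss averaged over the design. We have not optimized $\kappa_0$ or the powers of $\log n$. The family aggregated in Theorem 3 is large, and we make no claim about the cost of computing $\tilde F$.

## APPENDIX: PROOFS

Throughout, $n$ is large. Constants $C,c>0$ do not depend on $n$, $m$, $x$, or the member $f$ of the class considered. The constant in $\psi$ may be decreased finitely often, so that $\psi$ absorbs polynomial factors. We write $\|\cdot\|$ for the $L^2$ norm.

By (D1), an interval of length $t\ge\Delta$ contains at most $Cnt$ design points. Under (D2), integration by parts gives
$$\Big|\int g\,d\mu-\int_0^1g\Big|\le\Delta\int_0^1|g'| . \tag{A.1}$$

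### Proof of Proposition 1

We represent boosting as a contour integral of splines with complex smoothing parameters. We then bound their Green's functions by the exponential weighting method of Combes and Thomas (1973).

*Step 1 (contour representation).* Let $L$ be the matrix, self-adjoint and nonnegative in $L^2(\mu)$, whose quadratic form at $U$ is the minimum of $\int(g^{(r)})^2$ over interpolants of $U$. Put $S(z)=(I+zL)^{-1}$, so that $\mathcal S=S(\lambda_0)$.

Let $\Gamma$ be the clockwise boundary of $\{1/2\le|\zeta|\le3m,\ |\arg\zeta|\le3\pi/4\}$. With $z=h^{2r}\zeta$, write
$$\langle H(z)\rangle=\frac1{2\pi i}\int_\Gamma(1-\zeta/m)^{-m}H(z)\,\frac{d\zeta}\zeta .$$
For $H(z)=(1+z\gamma)^{-1}$ with $\gamma\ge0$, the integrand is $O(|\zeta|^{-2})$ at infinity. Summing its residues outside $\Gamma$ gives
$$\langle(1+z\gamma)^{-1}\rangle=1-\Big(\frac{\lambda_0\gamma}{1+\lambda_0\gamma}\Big)^m,\qquad\text{and hence}\quad \mathcal B_m=\langle S(z)\rangle . \tag{A.2}$$

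On the inner arc, the rays, and the outer arc, $|1-\zeta/m|$ is at least $1-1/(2m)$, $1+|\zeta|/(\sqrt2m)$, and $2$, respectively. Therefore $|1-\zeta/m|^{-m}\le3e^{-|\zeta|/5}$ on $\Gamma$. The scale $\eta=|z|^{1/(2r)}$ satisfies $h/2\le\eta\le\min(2|\zeta|h,C)$. For fixed $\alpha>0$ and all $u\ge0$, we have $|\zeta|/10+\alpha u/\eta\ge c\sqrt{u/h}$. Consequently,
$$|H(z)|\le|\zeta|e^{-\alpha u/\eta}\ \text{ on }\Gamma\quad\Longrightarrow\quad|\langle H(z)\rangle|\le C\psi(u/h). \tag{A.3}$$

*Step 2 (decay).* On complex $W_2^r[0,1]$, define
$$\mathfrak a(g,v)=\int gv\,d\mu+z\int_0^1g^{(r)}v^{(r)},\qquad\|g\|_\eta^2=\sum_{k=0}^r\eta^{2k}\|g^{(k)}\|^2 .$$
Because $\eta\le C$, the rescaled interpolation and Sobolev inequalities give
$$\|g\|_\eta^2\le C(\|g\|^2+\eta^{2r}\|g^{(r)}\|^2),\qquad\eta^k\|g^{(k)}\|_\infty\le C\eta^{-1/2}\|g\|_\eta\quad(k<r).$$
Cut $[0,1]$ into intervals $I$ with lengths in $[\Delta,2\Delta]$. For $x,y\in I$, we have $|g(x)|^2\le2|g(y)|^2+2|I|\int_I|g'|^2$. Averaging over $y$ with respect to $\mu$ and integrating over $x$ yields
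$$\|g\|^2\le2B\int|g|^2d\mu+8\Delta^2\|g'\|^2 .$$
Since $|\arg z|\le3\pi/4$, we also have $|\mathfrak a(g,\bar g)|\ge c(\int|g|^2d\mu+\eta^{2r}\|g^{(r)}\|^2)$. For $C_0$ large, these inequalities imply $|\mathfrak a(g,\bar g)|\ge c\|g\|_\eta^2$.

By the Lax–Milgram lemma, there is a unique $G_z(\cdot,x)$ with $\mathfrak a(G_z(\cdot,x),v)=v(x)$ for all $v$. It is symmetric in its arguments. The normal equations of the spline show that $S(z)_{ij}=w_jG_z(x_i,x_j)$.

Fix $x$, and from now on let $v=G_z(\cdot,x)$. Put $W(t)=e^{\pm\alpha(t-x)/\eta}$ and $g=Wv$. Then $\mathfrak a(W^{-1}g,W\bar g)=\bar g(x)$. For $0<\alpha\le1$, Leibniz's rule shows that the left side differs from $\mathfrak a(g,\bar g)$ by at most $C\alpha\|g\|_\eta^2$. For small $\alpha$, therefore,
$$c\|g\|_\eta^2\le|g(x)|\le C\eta^{-1/2}\|g\|_\eta .$$
Using both signs in $W$, we obtain
$$|v^{(k)}(t)|\le C\eta^{-1-k}e^{-\alpha|t-x|/\eta}\quad(k<r),\qquad\big\|e^{\alpha|\cdot-x|/\eta}v'\big\|\le C\eta^{-3/2}. \tag{A.4}$$
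In particular, $\int|v'|\le C/\eta$. With $b_m=\langle G_z\rangle$, (A.2)–(A.4) prove (1).

*Step 3 (comparison with the line).* Let $G^0_z$ have Fourier transform $(1+z\xi^{2r})^{-1}$. The poles lie at distance at least $\sin\{\pi/(8r)\}/\eta$ from the real axis. By residues, $G_z^0$ and its derivatives decay exponentially, and after decreasing $\alpha$,
$$|G_z^0(t)|+\eta|(G_z^0)'(t)|\le C\eta^{-1}e^{-\alpha|t|/\eta}\qquad(t\ne0).$$
By (A.2), $\langle G_z^0(t)\rangle=h^{-1}K_m(t/h)$. Thus (A.3) gives the bounds on $K_m$ and $K_m'$.

Extend $v$ to $\mathbb R$ by its Taylor polynomials of degree $r-1$ at 0 and 1, and put $g=G_z^0(\cdot-y)$. The weak equations for the two Green's functions read
$$v(y)=\int_{\mathbb R}gv+z\int_0^1g^{(r)}v^{(r)},\qquad g(x)=\mathfrak a(v,g).$$
Subtraction gives
$$G_z(x,y)-G_z^0(x-y)=\Big(\int_0^1gv-\int gv\,d\mu\Big)+\int_{\mathbb R\setminus[0,1]}gv .$$
By (A.1), (A.4), and the Cauchy–Schwarz inequality, the term in parentheses has modulus at most $C\Delta\eta^{-2}e^{-\alpha|x-y|/(2\eta)}$.

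For $t<0$, we have $|v(t)|\le C\eta^{-1}e^{-\alpha x/\eta}(1+|t|/\eta)^{r-1}$. The integral over $t<0$ is thus at most $C\eta^{-1}e^{-\alpha(x+y)/\eta}$ in modulus, and $x+y\ge\{|x-y|+d(x)\}/2$. The range $t>1$ is symmetric. Applying (A.3) proves (2). ∎

### Pointwise Bias and Variance

With $v=G_z(\cdot,x)$ and $g\in C^{2r}[0,1]$, integration by parts in $g(x)=\mathfrak a(v,g)$ and (A.4) give, at a design point $x$,
$$\Big|g(x)-S(z)g(x)-(-1)^rz\int_0^1g^{(2r)}v\Big|\le C\sum_{t\in\{0,1\}}\sum_{l=r}^{2r-1}\eta^l|g^{(l)}(t)|e^{-\alpha|x-t|/\eta}. \tag{A.5}$$
Define $\beta(x,t)=\sum_{k\ge0}\psi(2^k)E_\nu(x,2^kt)$. This function is nondecreasing in $t$ and satisfies $\beta(x,t)\le\beta(y,t+|x-y|)$.

**Lemma A.1.** Assume (D1), and let $h=h_m\ge C_0\Delta$ and $x=x_i$.

a. We have $\sum_j|(\mathcal B_m)_{ij}|\le C$ and $|(\mathcal B_m)_{ii}|+\sum_j(\mathcal B_m)_{ij}^2\le C/(nh)$. The matrix of any profile with $h_{m(\cdot)}\ge C_0\Delta$ has operator norm at most $C$.

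b. If $\nu\le2r$ or (D2) holds, then
$$|\mathcal B_mf(x)-f(x)|\le C\beta(x,h)+C\sup|f|\,\{\Delta/h+\psi(d(x)/h)\}.$$
The second term can be omitted if $\nu\le r$.

*Proof.* The row bounds in part a follow from (1). Summing (1) over the shells $|x_j-x|\asymp2^kh$ also gives $|(\mathcal B_mU)_i|\le CU_i^*$, where $U_i^*$ is the largest average of $|U_j|$ over intervals of indices containing $i$. The discrete Hardy–Littlewood inequality $|U^*|\le C|U|$ then bounds the operator norm.

For part b, let $q_k$ attain $E_\nu(x,2^kh)$. The window for $k=0$ has length between $ch$ and $2h$. Hence a polynomial $q$ of degree below $\nu$ that is bounded by $A$ on this window satisfies
$$h^l|q^{(l)}(y)|\le CA(1+|y-x|/h)^\nu\qquad(l\ge0,\ y\in\mathbb R). \tag{A.6}$$
Applied to $q_k-q_0$, this gives $|f-q_0|\le C2^{k\nu}E_\nu(x,2^kh)$ on the $k$th window. By (1),
$$|(\mathcal B_m-I)(f-q_0)(x)|\le C\beta(x,h).$$
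It remains to bound $(\mathcal B_m-I)q_0(x)$, where $q_0$ obeys (A.6) with $A=2\sup|f|$.

If $\nu\le r$, this term is 0, because $\mathcal Sq_0=q_0$. If $\nu\le2r$, then $q_0^{(2r)}=0$, and the bound follows from (A.5), (A.6), (A.3), and $\langle1\rangle=1$. Here we use $\eta^l\le C|\zeta|h^l$ for $l<2r$.

Under (D2), start from $\int b_m(x,y)q_0(y)\,d\mu(y)$. Replace $b_m$ by its equivalent kernel, then $\mu$ by Lebesgue measure, and finally $[0,1]$ by $\mathbb R$. By (2), (A.1), and (A.6), the total error is at most $CA\{\Delta/h+\psi(d(x)/h)\}$. If $2rm\ge\nu$, the resulting integral equals $q_0(x)$, because $u_m(\omega)=O(\omega^{2rm})$ at 0. If $2rm<\nu$, then $h\ge c$ and $\psi(d(x)/h)\ge c$, so part a suffices. ∎

We record three bounds for later use. First, suppose that $h\ge c(\log n)^5/n$ and $d(x)\ge ch\log^3n$. Then $\Delta^2/h^2+\psi(d(x)/h)^2\le C/(nh)$, so under the conditions of part b,
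$$\mathbb E\{\hat F_m(x)-f(x)\}^2\le C\{\beta(x,h)^2+1/(nh)\}. \tag{A.7}$$
Second, Taylor's formula gives $E_\nu(x,t)^2\le Ct^{2\nu-1}\int_{|y-x|<t}(f^{(\nu)})^2$. Counting design points, we get
$$\|\beta(\cdot,t)\|_n\le Ct^\nu\qquad(f\in\mathcal W^\nu(M),\ t\ge\Delta). \tag{A.8}$$
Third, summation over dyadic shells around any point $y$ gives
$$n^{-1}\sum_i\frac1{\max\{t,|x_i-y|/A\}}\le CA\log n\qquad(t\ge\Delta,\ A\ge1). \tag{A.9}$$

### Proof of Theorem 1

For $\nu\le r$, Lemma A.1 and (A.8) bound the MSE by $C\{h^{2\nu}+1/(nh)\}$, as required.

Let $\nu>r$, and put $N=n^{1/(2\nu+1)}$ and $t_0=n^{-1/(2r+1)}$. Note that $h_{m(x)}\asymp t(x)$. By (A.9), the design average of $1/(nh_{m(x)})$ is at most $C(N+\log^4n)/n$. This bounds the total variance.

Where $d(x)\ge t_0\log^3n$, inequality (A.7) applies. By (A.8), these points contribute $O(N^{-2\nu}+N/n)$.

At the remaining points, $t(x)=t_0$. Since $f^{(r)}$ is uniformly bounded, Lemma A.1b with order $r$ bounds the bias by $Ct_0^r$. Their squared biases therefore contribute at most $Ct_0^{2r+1}\log^3n=C(\log n)^3/n$. ∎

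### Proof of Proposition 2

With equal weights, $\operatorname{var}\hat F_m(x_i)=\sigma^2(\mathcal B_m^2)_{ii}$ is nondecreasing in $m$. Each row of $\mathcal B_m$ sums to 1. For $h\ge C_0\Delta$, (1) shows that a set of at most $Cnh$ entries has sum at least $1/2$. The Cauchy–Schwarz inequality and monotonicity thus give, for all $m$,
$$\operatorname{var}\hat F_m(x_i)\ge c/(n\max\{h_m,\Delta\}). \tag{A.10}$$

a. By (A.10), it suffices to show that the squared bias is at least $ch^{2r+1}$ when $h=h_m\ge n^{-1/(2r+2)}$. Let $g_k$ be the spline obtained from noiseless data after $k$ iterations, and let $e_k=f-g_k$. Summing the normal equations gives
$$\lambda_0\int g_m^{(r)}v^{(r)}=\sum_{k\le m}\int e_kv\,d\mu\qquad\text{for all }v\in W_2^r .$$
Hence, almost everywhere,
$$(-1)^r\lambda_0g_m^{(r)}(t)=\sum_{k\le m}\int_{[0,t]}\frac{(t-y)^{r-1}}{(r-1)!}e_k(y)\,d\mu(y).$$
Lemma A.1b with order $r$ gives $|e_k(x_i)|\le Ch_k^r\le Ck^{-1/2}$. Also $\mu[0,t]\le2t$. Thus $|g_m^{(r)}(t)|\le C(t/h)^r$, and so $e_m^{(r)}\ge1/2$ on an interval $[0,ch]$.

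Choose a multiple $\ell\asymp h$ of $1/n$ with $(r+1)\ell\le ch$. At each design point $x<\ell$, the $r$th difference of $e_m$ with step $\ell$ is at least $\ell^r/2$. One of $|e_m(x)|,\dots,|e_m(x+r\ell)|$ is therefore at least $ch^r$. These $n\ell$ sets of points are disjoint, so $\|e_m\|_n^2\ge ch^{2r+1}$.

b. Define $\delta$ by $1/(2\pi\delta)=\lceil n^{1/(4r+1)}\rceil$, and let $\chi(x)=\cos(x/\delta)$. Take for $x_i$ the $(i-1/2)/n$ quantile of the density $\varphi_n=1+\chi/2$. This design satisfies (A), and the distribution functions of $\mu$ and $\varphi_n$ differ by at most $1/n$.

For $h\ge C_0\Delta$, integration by parts and (1) give
$$|\mathcal B_mg(x)|\le\frac Ch\sup_t\Big|\int_{[0,t]}g\,d\mu\Big| . \tag{A.11}$$
The supremum is $O(\delta)$ for $g=\chi-1/4$, because $g\varphi_n$ has mean zero over a period. It is $O(1/k)$ for $g(x)=e^{ikx}$ with $k=\log^4n$.

A fixed positive fraction of the design points satisfy $d(x)\ge1/4$ and $\chi(x)\le0$. Take such a point, put $m=m(x)$ and $h=h_m$, and let $C_2$ be a large constant. There are three cases.

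If $h\le C_2\delta$, the variance is at least $c/(n\delta)\ge c\delta^{4r}$, by (A.10).

If $h\ge\log^{-3}n$, then (A.11) gives $|\mathcal B_me^{ik\cdot}(x)|\le1/2$. The squared biases for $k^{-\nu}\cos kx$ and $k^{-\nu}\sin kx$ therefore sum to at least $k^{-2\nu}/4\ge\delta^{4r}$.

Otherwise, let $q(x)=(-1)^rx^{2r}/(2r)!$ and $g=q+\delta^{2r}\chi/2$. Then $(-1)^rg^{(2r)}=\varphi_n$, and the lower derivatives of $g$ are bounded. In (A.5),
$$\int\varphi_nv=\int v\,d\mu+O\{1/(n\eta)\}=1+O\{1/(n\eta)\}.$$
We have $m\ge2$, so $\langle z\rangle=0$ by residues. Since $|z|/\eta\le C$ and $d(x)/h\ge(\log n)^3/4$, (A.3) yields $\mathcal B_mg(x)-g(x)=O(1/n)$. Also $\mathcal B_m\chi(x)\ge1/8$, by (A.11). Consequently,
$$\mathcal B_mq(x)-q(x)=\tfrac12\delta^{2r}\{\chi(x)-\mathcal B_m\chi(x)\}+O(1/n)\le-c\delta^{2r}.$$

Fixed multiples of $q$, $k^{-\nu}\cos kx$, and $k^{-\nu}\sin kx$ belong to $\mathcal W^\nu(M)$. Their three MSEs sum to at least $c\delta^{4r}$, which proves the assertion. ∎

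### Inclusions in the Classes $\mathcal F$

Taylor's formula gives $E_\nu(x,t)\le Ct^{\nu-1}\int_{|y-x|<t}|df^{(\nu-1)}(y)|$. Young's inequality then covers $W_p^\nu$ and the case of bounded variation.

For $f$ in a ball of $B^s_{p,q}$, extend $f$ to the line and expand it in compactly supported $C^\nu$ wavelets, normalized in supremum norm. The coefficients at level $l$ have $\ell^p$ norm at most $C2^{-l(s-1/p)}$. Use Taylor's formula when $2^lt\le1$ and the zero polynomial otherwise. Level $l$ then contributes at most
$$C2^{-ls}\min\{(2^lt)^\nu,(2^lt)^{1/p}\}$$
to $\|E_\nu(\cdot,t)\|_p$. For $1/p<s<\nu$, these terms sum to $O(t^s)$. ∎

### Proof of Theorem 2

*The oracle inequality.* Write $\hat F_\Pi=A_\Pi Y$, fix $\Pi_0$, and let $D=A_\Pi-A_{\Pi_0}$. Lemma A.1a gives
$$\|D\|_{\rm op}\le C,\qquad\|D\|_F^2+\sum_i|D_{ii}|\le C(|\Pi|+|\Pi_0|).$$
With $Q=2D-D^TD/4$,
$$2\varepsilon^TDY-\tfrac14|DY|^2=\varepsilon^T(2I-\tfrac12D^T)Df-\tfrac14|Df|^2+\varepsilon^TQ\varepsilon ,$$
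and $\mathbb E\varepsilon^TQ\varepsilon\le2\tau^2\sum_i|D_{ii}|$.

By the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin 2013), for fixed $b$ and $Q$, each of the bounds
$$b^T\varepsilon\le C\tau|b|\sqrt t,\qquad\varepsilon^TQ\varepsilon-\mathbb E\varepsilon^TQ\varepsilon\le C\tau^2(\|Q\|_F\sqrt t+\|Q\|_{\rm op}t)$$
fails with probability at most $2e^{-t}$. At most $4^{k-1}$ partitions have $k$ cells, so $\sum_\Pi e^{-2|\Pi|}\le1$. Apply the bounds with $t+2|\Pi|$ in place of $t$, and absorb the linear term into $|Df|^2/4$. With probability at least $1-4e^{-t}$, for all $\Pi$,
$$2\varepsilon^TDY\le\tfrac14|DY|^2+\kappa_0\tau^2(t+|\Pi|+|\Pi_0|).$$

Put $\mathcal L_\Pi=|A_\Pi Y-f|^2$ and take $\Pi=\hat\Pi$. The definition of $\hat\Pi$ gives
$$\mathcal L_{\hat\Pi}\le\mathcal L_{\Pi_0}+2\varepsilon^TDY+\kappa(|\Pi_0|-|\hat\Pi|).$$
Since $|DY|^2\le2\mathcal L_{\hat\Pi}+2\mathcal L_{\Pi_0}$, on the same event
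$$\mathcal L_{\hat\Pi}\le3\mathcal L_{\Pi_0}+4\kappa|\Pi_0|+2\kappa t .$$
Integrating the tail bound proves (3).

*A good partition.* If $p=\infty$, replace it by a finite $p\ge\max(1,1/s)$, which enlarges the class. Put
$$N=n^{1/(2s+1)},\qquad\vartheta=p(s+1/2)>1,\qquad C_1=1+\lambda_0^{1/(2r)}.$$
Call a dyadic interval $I$ of length $2^{-j}$ *rough* if
$$\inf_{y\in I}\beta(y,C_12^{-j})>(2^j/n)^{1/2}.$$
Call it *marginal* if its distance from $\{0,1\}$ is less than $2^{-j}\log^3n$. Starting from $[0,1]$, bisect every rough or marginal interval of level $j<J$. Denote the resulting partition by $\Pi$.

Because $\|\beta(\cdot,t)\|_p\le Ct^s$, Markov's inequality bounds the total length of the rough intervals of level $j$ by $C(N/2^j)^\vartheta$. Each level has $O(\log^3n)$ marginal intervals. Therefore
$$|\Pi|\le1+\sum_{j\ge0}2^j\min\{1,C(N/2^j)^\vartheta\}+C\log^4n\le CN .$$

Suppose that a cell $I$ is neither rough nor marginal. The bandwidth used there is $h=\lambda_0^{1/(2r)}|I|$, so $\beta(x,h)^2\le1/(n|I|)$ throughout $I$. By (A.7), the cell contributes at most $C/n$ to the MSE.

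All other cells have level $J$, and their total length is at most
$$C(N2^{-J})^\vartheta+C2^{-J}\log^3n=o(N/n).$$
On them, the pointwise mean squared error is bounded, by Lemma A.1a. Thus
$$\mathrm{MSE}(\hat F_\Pi)+|\Pi|/n\le CN/n, \tag{A.12}$$
and (3) gives (4). ∎

### Proof of Theorem 3

*Step 1 (cost of aggregation).* We first show that $\Phi\le C$. Lemma A.1a covers the matrices $A_\Pi$ and the rows of an extrapolated estimate outside the cores.

Split the core rows into a block diagonal part and a remainder. The $k$th diagonal block is a submatrix of $I-P_k((I-\mathcal S)^m)$. This matrix is self-adjoint in $L^2(\mu)$ with spectrum in $[0,1]$, so its Euclidean operator norm is at most $B$. All bandwidths involved satisfy $h_{lm}\ge c(\log n)^{9/2}/n\ge C_0\Delta$. By (1), each entry of the remainder is therefore at most $C(\log n)^2\psi(c\log^3n)=o(1/n)$ in modulus. Hence $\Phi\le C$.

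We have $\ell_\Pi\le2|\Pi|+1$, so (5) and (A.12) give (4) for $\tilde F$. For extrapolated estimates, $\ell_\theta\le\log^3n=o(nR_n)$. For the upper bound, it thus suffices to find such an estimate whose maximal risk is close to $R_n$.

*Step 2 (choice of scheme).* Define $T\asymp n^{1/(2\nu+1)}$ by
$$R_n=(2\nu+1)M^2T^{-2\nu}=\frac{\sigma^2\Lambda T}{\pi n}\,\frac\nu{\nu+1}. \tag{A.13}$$
Choose $j$ so that $m=4^{rj}$ and $h=h_m$ satisfy $hT\in[1,2)$. By passing to subsequences, we may assume that $hT\to\Omega$.

Fix $\epsilon>0$. Choose $a$ such that the numbers $\bar\varphi_k=\sup_{I_k}\varphi$ satisfy $a^{-1}\sum_k\bar\varphi_k^{1/(2\nu)}\le(1+\epsilon)\Lambda$. Put
$$\Omega_k=\Omega\bar\varphi_k^{1/(2\nu)},\qquad V=\int_0^1(1-u^\nu)^2du=\frac{2\nu^2}{(\nu+1)(2\nu+1)}.$$
We claim that there is a fixed scheme for which $\rho_k=P_k\circ u_m$ satisfies, for all large $m$,
$$\rho_k(\omega)\le(1+\epsilon)|\omega/\Omega_k|^\nu,\qquad\int_0^\infty(1-\rho_k)^2\le(1+\epsilon)\Omega_kV . \tag{A.14}$$

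Let $u_\infty(\omega)=\exp(-\omega^{-2r})$. Approximate $\min(1,|\omega/\Omega_k|^\nu)$ from below by $Q\circ u_\infty$, where $Q:[0,1]\to[0,1]$ is $C^1$, vanishes near 0, and equals 1 near 1. We can arrange that $Q\circ u_\infty$ satisfies the second inequality of (A.14) strictly.

The Bernstein polynomials of $Q$ converge to it in $C^1$. Round their interior Bernstein coefficients to nearby rationals in $[0,1]$. This gives a polynomial $P_k$ of the required kind with
$$|P_k(u)-Q(u)|\le\epsilon'\min(u,1-u),$$
where $\epsilon'$ is arbitrarily small. Since $u_\infty(\omega)/|\omega|^\nu$ is bounded and $1-u_\infty\in L^2$, both inequalities of (A.14) hold for $P_k\circ u_\infty$ with a constant smaller than $1+\epsilon$.

Finally, $u_m\to u_\infty$ uniformly, $1-u_m\le\min(1,\omega^{-2r})$, and $u_m\le(\nu\omega^{2r})^\nu$ for $m\ge\nu$. Thus $(u_m-u_\infty)/|\omega|^\nu\to0$ uniformly and $u_m-u_\infty\to0$ in $L^2$. This proves the claim. The scheme is admitted for all large $n$.

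*Step 3 (its risk).* Outside the cores, $t(x)\le Ch/\log n$. Points with $d_a(x)<2^{-J}\log^4n$ form a fraction $O((\log n)^9/n)$ of the design and have bounded mean squared error. For the other points outside the cores, (A.7)–(A.9) bound the contribution by $C\{(h/\log n)^{2\nu}+(\log n)^5/n\}$. Both contributions are $o(R_n)$.

On the core of $I_k$, apply (2) to the finitely many iterates used. The coefficient of $Y_i$ in the estimate at $x$ is
$$w_i\big[H_k(x-x_i)+O\{\Delta h^{-2}\psi((x-x_i)/h)\}\big], \tag{A.15}$$
where $H_k$ has Fourier transform $1-\rho_k(h\xi)$ and $|H_k(t)|+h|H_k'(t)|\le Ch^{-1}\psi(t/h)$.

Extend the restriction of $f$ to $I_k$ by its Taylor polynomials of degree $\nu-1$ at the block endpoints, and call the extension $f_k$. By (A.15), (A.1), and the definition of the core, the bias there equals
$$e_k(x)+O(\Delta/h),\qquad e_k=H_k*f_k-f_k .$$
Here $\Delta/h=o(h^\nu)$. The function $e_k$ is obtained from $f^{(\nu)}\mathbf 1_{I_k}$ by the smooth Fourier multiplier $-\rho_k(h\xi)/(i\xi)^\nu$. Plancherel's identity, (A.14), and $0\le\rho_k\le1$ give
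$$\|e_k\|\le(1+\epsilon)(h/\Omega_k)^\nu\|f^{(\nu)}\mathbf 1_{I_k}\|,\qquad\|e_k'\|\le Ch^{\nu-1}.$$
By (D3) and (A.1),
$$n^{-1}\sum_{x_i\in I_k}e_k(x_i)^2\le\bar\varphi_k\|e_k\|^2+o(h^{2\nu}).$$
Summing over $k$, the squared bias on the cores is at most $\{(1+\epsilon)^2+o(1)\}M^2T^{-2\nu}$, uniformly over the ball.

By (A.15), (A.1), (D3), and the continuity of $\varphi$, the variance at a point $x$ in the core of $I_k$ is, uniformly,
$$\frac{\{1+o(1)\}\sigma^2}{n\varphi(x)}\int H_k^2\le\frac{\{1+\epsilon+o(1)\}\sigma^2}{n\varphi(x)}\,\frac{\Omega_kV}{\pi h}.$$
Moreover, $\sum_{x_i\in I_k}1/\{n\varphi(x_i)\}\to1/a$. The variance contribution of the cores is therefore at most $(1+\epsilon)^2+o(1)$ times
$$\frac{\sigma^2\Lambda TV}{\pi n}=2\nu M^2T^{-2\nu}.$$
By (A.13), the total risk is at most $\{(1+\epsilon)^2+o(1)\}R_n$. Since $\epsilon$ is arbitrary, the upper bound follows.

*Step 4 (lower bound).* We adapt Pinsker's Gaussian prior argument to our design conditions. Let $g_k\in W_2^\nu$ be the eigenfunctions defined by
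$$\int g_kg_l\varphi=\delta_{kl},\qquad\int g_k^{(\nu)}g_l^{(\nu)}=\gamma_k\delta_{kl},$$
with $\gamma_k$ nondecreasing. Weyl's formula states that $\gamma_k\sim(\pi k/\Lambda)^{2\nu}$ (Birman and Solomjak 1980).

Put $k_*=\Lambda T/\pi$, and consider the span of the $g_k$ with $\epsilon k_*\le k<k_*$. On this span, $\|g^{(\nu)}\|\asymp T^\nu\|g\|$, and hence $\|g'\|\le CT\|g\|$. Approximate $\varphi$ uniformly by smooth functions, and use (D3), (A.1), and $\Delta T\to0$. This gives, uniformly on the span,
$$\|g\|_n^2=\{1+o(1)\}\int g^2\varphi .$$

Let $f=\sum_k\xi_kg_k$ over this range of $k$, with independent
$$\xi_k\sim\mathcal N(0,s_k^2),\qquad s_k^2=(1-\epsilon)\frac{\sigma^2}n\{(k_*/k)^\nu-1\}.$$
The empirical Gram matrix of the $g_k$ is $I+o(1)$ in operator norm. By (A.13), the Bayes risk is therefore
$$\{1+o(1)\}\sum_k(s_k^{-2}+n/\sigma^2)^{-1}\ge\{1-\epsilon-o(1)\}\frac{\sigma^2k_*}n\int_\epsilon^1(1-u^\nu)\,du\ge\{1-3\epsilon-o(1)\}R_n .$$

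Similarly,
$$\sum_k\gamma_ks_k^2\le\{1-\epsilon+o(1)\}\frac{\sigma^2k_*T^{2\nu}}n\int_0^1(u^\nu-u^{2\nu})\,du=\{1-\epsilon+o(1)\}M^2,$$
and each summand is $O(1/T)$. By Bernstein's inequality, $\|f^{(\nu)}\|\le M$ except with probability $e^{-cT}$, and then also $\|f\|\le M$.

The ball is bounded in supremum norm, so estimators may be truncated at a constant without increasing their risk on it. For truncated estimators, the Cauchy–Schwarz inequality shows that the complement of the ball contributes $o(R_n)$ to the prior-averaged risk. Letting $\epsilon\to0$ completes the proof. ∎
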